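# When Pruning Slows Training: Sharp Limits of Tier Reassignment in Strongly Convex Time-Triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning (TT-Fed), a user in tier $m$ exchanges models with the server once every $m$ rounds. Pruning can move a user to a faster tier, and we determine what such moves gain and lose. We consider smooth, strongly convex local losses in unrestricted dimension, allow all randomized algorithms based on local gradient and proximal steps, and grant that pruning is lossless. When every tier holds a vanishing share of the data and latencies lie within a fixed ratio, the optimal worst-case convergence exponent is asymptotically the root of an explicit equation. The equation contains a penalty for the misalignment of tiers. Such a system is therefore slower than unpruned synchronous training unless its root-mean-square latency is at least 36.6% below the synchronous round time. For two tiers, the largest slowdown against the synchronous benchmark is exactly $3/2$, and arbitrarily light pruning can cause it. For time-varying tiers of length at most $M$, it is exactly $2-1/M$.

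## I. Introduction

Federated learning (FL) trains a shared model while the data remain on user devices [1]. Synchronous FL waits for its slowest user in every round. Tiered schemes reduce this waiting by grouping users with similar latencies [2]. In TT-Fed [3], the server aggregates at fixed intervals, and tier $m$ takes part whenever the round index is divisible by $m$.

Zhang, Deng and Mahmoodi [4] add pruning to this protocol. Their scheme, TT-Prune, chooses pruning ratios and bandwidth by minimizing a convergence upper bound, and saves about 40% of the communication cost in simulations. They note that pruning can reassign a user to a faster tier, and argue that this is rare and has little effect. It is natural to try to improve their result by using reassignment deliberately, since faster tiers upload more often and with less staleness. An upper bound for one algorithm cannot tell whether this works.

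Existing lower bounds do not settle the question either. They cover synchronous communication [5], general dependency graphs [6] and heterogeneous worker speeds [7]–[9]. Zhang and Jaillet [10] give upper bounds for periodic updates in terms of average periods. For unequal latencies, these results describe the order of the training time. Both a 40% saving and the effect of reassignment lie inside the unspecified constants. Sharp rates are known for a single loss [11] and for synchronous training [5], [12], where tiers cannot be misaligned.

Shortening tasks can delay a particular scheduling rule, as in Graham's anomalies [13]. We find an anomaly of this kind that affects every learning algorithm obeying the TT-Fed timetable. For strongly convex losses and lossless pruning, our contributions are the following.

1. We determine the optimal convergence exponent, including its leading constant, for many light tiers with comparable latencies.
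2. We show that shortening slots by a fraction at most $\rho$ multiplies the exponent by a factor between $1/2$ and $2/(1-\rho)$. Neither constant can be improved uniformly over condition numbers and tier profiles.
3. For two tiers with equal data, we give an exact arithmetic criterion for reassignment to be harmful. We also find the sharp slowdowns for two tiers and for time-varying tiers.

The proofs use semidefinite duality in the spirit of performance estimation [11], [14], smoothed maxima of linear functions [15], and random rotations [6], [16]. The local update in our algorithm has the form used in Point-SAGA [17].

Section II describes the model and Section III states the convergence results. Section IV applies them to pruning and bandwidth, Section V evaluates examples, and Section VI concludes.

## II. System Model

### A. TT-Fed Framework

There are $U\ge2$ users with data shares $p_u>0$ summing to one. They minimize
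$$F(w)=\sum_u p_uf_u(w),\qquad w\in\mathbb R^d, \tag{1}$$
whose minimizer is $w^*$. Time is measured in rounds of duration $\Delta T$.

User $u$ has boundaries $0=t_{u,0}<t_{u,1}<\cdots$, and its $j$-th *slot* consists of the rounds $t_{u,j-1}<t\le t_{u,j}$. It hears from the server only at the start of a slot and uploads only at the end. As in [3], [4], a user in tier $m$ has $t_{u,j}=jm$. We write $P_m$ for the data share of tier $m$.

A *scheme* may be randomized, keep unlimited memory and send arbitrary messages. In each slot a user takes up to $\zeta$ adaptive local steps. The number $\zeta$ is arbitrary but independent of $d$ and of the losses. In one step, the user chooses $v\in\mathbb R^d$, $\alpha\ge0$ and a set of coordinates. It computes
$$y=\arg\min_{w}\ \alpha\Big(f_u(w)-\frac\mu2\|w\|^2\Big)+\frac12\|w-v\|^2 \tag{2}$$
over vectors supported on that set, where $\mu$ is the strong convexity constant. It observes $y$, $f_u(y)$ and $\nabla f_u(y)$. This covers gradient steps ($\alpha=0$) and exact proximal steps.

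### B. Model Pruning and Latency

With pruning ratio $\rho_u$ and bandwidth share $b_u$, where $\sum_ub_u\le1$, user $u$ fits in tier $m_u$ if
$$(1-\rho_u)\big(C_u+A_u/b_u\big)\le m_u\Delta T. \tag{3}$$
Here $C_u$ is the computation time of the full model and $A_u$ is its upload time on the whole band.

We treat pruning as *lossless*: a pruned user gets the shorter slot but may still use every coordinate. Our impossibility results therefore hold for any pruning rule. Our achievability results describe this ideal case, and also unpruned systems.

### C. Problem Formulation

Let $R_K$ be the infimum over schemes of the worst-case value of $\mathbb E\|\nabla F(\hat w_K)\|^2$, where $\hat w_K$ is the server's output after $K$ rounds. The worst case is over all $d$ and all losses satisfying the assumptions below. The *optimal exponent* is
$$\lambda^*=\liminf_{K\to\infty}\frac{-\ln R_K}{2K}. \tag{4}$$
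The time needed for high accuracy is proportional to $\Delta T/\lambda^*$.

## III. Convergence Analysis

We make two assumptions.

1. **Curvature:** each $f_u$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.
2. **Bounded initial gradients:** $\|\nabla f_u(0)\|\le G$ for a fixed $G>0$.

Define
$$\Lambda=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad \sinh^2\frac\Lambda2=\frac1{\kappa-1}. \tag{5}$$
If all users are in tier $M$, then $\lambda^*\ge\Lambda/M$. Equality holds when they can be split into two groups with equal data. This is the classical synchronous rate [5], [12], which Appendix C recovers in our model. We call $\Lambda/M$ the *synchronous benchmark*.

For $y>0$, put
$$\chi(y)=\operatorname{arcosh}\frac{\sinh y}{y},\qquad \Phi(y)=\sinh^2\frac{y+\chi(y)}2 .$$
Both functions are increasing. Comparing power series, using $1\le 2k+1\le3^k$, gives
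$$y/\sqrt3<\chi(y)<y. \tag{6}$$

**Theorem 1 (many tiers).** Fix $\kappa>1$, $\beta\in(0,1)$ and $\varepsilon>0$. There is $P_0=P_0(\kappa,\beta,\varepsilon)>0$ with the following property. If all occupied tiers lie in $[\beta M,M]$ and $P_m\le P_0$ for every $m$, then $|\lambda^*/\lambda_0-1|\le\varepsilon$, where $\lambda_0$ is the positive root of
$$\sum_mP_m\sinh^2\frac{m\lambda_0+\chi(m\lambda_0)}2=\frac1{\kappa-1}. \tag{7}$$

*Proof:* See Appendix B.

*Remark 1:* The synchronous benchmark solves (7) with $\chi$ deleted. Thus $\chi$ is the cost of slots drifting out of phase, and it persists however close the latencies are.

For example, spread a tier-$M$ system evenly over tiers $M-n+1,\dots,M$, with $n\to\infty$ and $n/M\to0$. No user becomes slower, and the pruning ratios tend to zero. Yet $M\lambda^*\to y_1$, where $y_1+\chi(y_1)=\Lambda$. The slowdown against the benchmark tends to
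$$Q(\kappa)=\Lambda/y_1\in\big(1+1/\sqrt3,\ 2\big). \tag{8}$$
The two endpoints are approached as $\kappa\to\infty$ and $\kappa\to1$, respectively.

**Theorem 2 (two tiers).** Let the occupied tiers be $m<M$, with data shares $p$ and $1-p$. Then
$$\frac{2\Lambda}{3M}\le\lambda^*\le\frac{\Lambda}{2M\sqrt{p(1-p)}}. \tag{9}$$
If $p=1/2$, the following also hold.

1. $\lambda^*=\Lambda/M$ when $M\ge2m-\gcd(m,M)$, and $\lambda^*<\Lambda/M$ otherwise.
2. $\lambda^*=2\Lambda/(3M)$ when $m=M-1$ and $3$ divides $m$.

*Proof:* See Appendix C.

*Remark 2:* Moving half of the data from a single tier to a faster one never improves the exponent. Moving it from tier 100 to tier 99 makes optimal training 50% longer, for every $\kappa$.

## IV. Optimal Solution

### A. Pruning Ratio Analysis

**Theorem 3.** Fix $\rho\in(0,1)$. Suppose each user moves from tier $m_u$ to a tier in $[(1-\rho)m_u,m_u]$, and the optimal exponent changes from $\lambda^*$ to $\lambda'$. Then
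$$\frac{\lambda^*}{2}\le\lambda'\le\frac{2\lambda^*}{1-\rho}. \tag{10}$$
Neither constant can be improved uniformly over $\kappa$ and tier profiles.

*Proof:* See Appendix D.

*Remark 3:* The largest gain comes from pruning many tiers into one. The largest loss comes from pruning one tier into many.

### B. Bandwidth Allocation

Let $\tau_{\rm rms}=\Delta T\,(\sum_mP_mm^2)^{1/2}$ be the root-mean-square slot duration.

**Corollary 1.** Under the hypotheses of Theorem 1,
$$\frac{\lambda^*}{\Delta T}\le\frac{(1+\varepsilon)\Lambda}{(1+1/\sqrt3)\,\tau_{\rm rms}}. \tag{11}$$
Moreover, every allocation satisfying (3) has
$$\tau_{\rm rms}\ge\Big(\sum_up_u^{1/3}\big((1-\rho_u)A_u\big)^{2/3}\Big)^{3/2}. \tag{12}$$

*Proof:* See Appendix D.

*Remark 4:* Let $T$ be the round time of unpruned synchronous training. In the limit of light tiers, no choice of pruning ratios, bandwidth shares and algorithm beats that baseline unless
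$$\tau_{\rm rms}\le \frac{T}{1+1/\sqrt3}\approx0.634\,T .$$

### C. Tier Reassignment Robustness

Now let users change tiers according to a timetable fixed in advance, with each slot beginning when the previous one ends.

**Theorem 4.** If all slots have length at most $M$, where $M\ge2$, then $\lambda^*\ge\Lambda/(2M-1)$. For every $\kappa$, equality holds for a timetable with two groups of equal data and slot lengths in $\{M-1,M\}$.

*Proof:* See Appendix C.

## V. Numerical Results

The figures in this section are evaluations of the theorems, not simulations. In the table, all users start in one tier and exactly fill their slots. The last three rows are limits as $\Delta T\to0$ with many users.

| Pruning pattern | Mean ratio | Optimal time relative to the benchmark |
|---|---|---|
| Half of the data from tier 4 to tier 3 | 12.5% | exactly 1.5 |
| Half of the data from tier 100 to tier 99 | 0.5% | exactly 1.5 |
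| Ratios uniform on $[0,0.1]$ | 5% | at least 1.49 |
| Ratios uniform on $[0,0.5]$ | 25% | at least 1.20 |
| Ratios uniform on $[0,0.8]$ | 40% | at least 1.01 |

The simulation setup of [4] has tiers 1 and 2 in proportion $6:4$, with $\Delta T=0.7T$, where $T$ is the latency of the slowest user. By (9), every scheme on that timetable has exponent at most $\Lambda/(1.37T)$ per unit time. Waiting for the slowest user attains $\Lambda/T$. This comparison concerns worst-case convex losses and does not contradict the neural network experiments of [4].

## VI. Conclusion

For strongly convex losses, the value of pruning in TT-Fed depends on the alignment of the resulting tiers as well as on their speed. We determined the cost of misalignment for many light tiers, and its worst case for two tiers and for time-varying tiers. A server can avoid the slowdown by declining reassignments that break alignment. For a fixed $\kappa$, the worst slowdown over all static profiles lies between $Q(\kappa)$ and $2$, and its exact value remains open.

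## Appendix A: Auxiliary Lemmas

Put $\ell_u=p_u(\kappa-1)$ and $h_u=\frac{p_u}\mu\big(f_u-\frac\mu2\|\cdot\|^2\big)$. Then $h_u$ is convex and $\ell_u$-smooth. With $g_u^*=\nabla h_u(w^*)$, we have $w^*=-\sum_ug_u^*$.

A *level system* consists of numbers $0<E_{u,0}\le E_{u,1}\le\cdots$ and real numbers $\xi_{u,j}$. When round $t$ lies in slot $j$ of user $u$, write $E_u^-=E_{u,j-1}$, $E_u^+=E_{u,j}$ and $\xi_u=\xi_{u,j}$. We call these two levels *active* in round $t$. Define
$$D_t(x)=\sum_u\frac{E_u^-(x_u^-)^2+2\xi_ux_u^-x_u^++E_u^+(x_u^+)^2}{\ell_u},$$
$$Z_t(x)=\sum_u(E_u^-x_u^-+E_u^+x_u^+),\qquad S(x)=\sum_u(x_u^-+x_u^+),$$
and $q_t=D_t+Z_tS$. For vector arguments, products are inner products.

**Lemma 1.** Call a level system *admissible* if all $E_{u,0}=1$ and $q_1,\dots,q_{K+1}\succ0$. Let $\omega_K$ be the supremum, over admissible systems, of $\min_uE_u^-$ in round $K+1$. Then $R_K\ge c/\omega_K$, with $c>0$ independent of $K$.

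*Proof.* **Duality.** Maximize $\omega$ subject to $q_t\succeq0$ for $t\le K$ and $q_{K+1}\succeq\omega S^2$, where $E_{u,j}=1+\sum_{i\le j}\eta_{u,i}$ and $\eta\ge0$. This semidefinite program is strictly feasible: take $\xi=0$, $\omega=0$ and small $\eta>0$.

Feasibility implies $E_u^-(1+1/\ell_u)\ge\omega$ in round $K+1$. Mixing with the strictly feasible point shows that the optimal value $\omega^*$ is at most a constant times $\omega_K$. We may therefore assume $\omega^*<\infty$. By Slater's theorem [18], the dual attains the same value.

Write the dual matrix of round $t$ as the Gram matrix of vectors $x_u^\pm(t)$ in a space $H_t$, with these spaces mutually orthogonal. Let slot $n_u$ contain round $K+1$. Using only rounds up to $K+1$, set
$$\delta_{u,j}=\sum_{t\in\text{slot }j}x_u^+(t)+\sum_{t\in\text{slot }j+1}x_u^-(t)\quad(0\le j\le n_u),\qquad s=\sum_{u,j}\delta_{u,j}.$$
Let $e$ be the component of $s$ in $H_{K+1}$, and put $J_{u,j}=\|\delta_{u,j}\|^2/\ell_u+\langle\delta_{u,j},s\rangle$. The Lagrangian is
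$$\omega(1-\|e\|^2)+\sum_{u,j} E_{u,j}J_{u,j}+\sum_{u,\,j\ge1}\frac{2\xi_{u,j}}{\ell_u}\langle\delta_{u,j-1},\delta_{u,j}\rangle .$$
Hence $\|e\|=1$, the vectors $\delta_{u,j}$ of each user are mutually orthogonal, and
$$\sum_{i\ge j}J_{u,i}\le0\quad(j\ge1),\qquad \sum_{u,j}\frac{\|\delta_{u,j}\|^2}{\ell_u}+\|s\|^2=\omega^*. \tag{13}$$

**The losses.** Embed $\bigoplus_tH_t$ in $\mathbb R^d$ by a uniformly random isometry. Put $g_{u,j}=\sum_{i\le j}\delta_{u,i}$ and $B=\max\|g_{u,j}\|\le\sqrt{\kappa\omega^*}$. For parameters $\epsilon,R$, define
$$\bar h_u(z)=\max\Big\{\max_{0\le j\le n_u}\big(\langle g_{u,j},z\rangle-j\epsilon\big),\ 2B\|z\|-R\Big\},$$
$$h_u(w)=\min_z\ \bar h_u(z)+\frac{\ell_u}2\|z-w\|^2 .$$
This Moreau envelope is convex and $\ell_u$-smooth, and $\|\nabla h_u\|\le2B$.

First let $\epsilon=0$. At $z_u=-s-g_{u,n_u}/\ell_u$, (13) gives
$$\langle g_{u,n_u}-g_{u,j-1},z_u\rangle=-\sum_{i\ge j}J_{u,i}\ge0 .$$
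For large $R$ it follows that $g_{u,n_u}\in\partial\bar h_u(z_u)$. Then $\nabla h_u(-s)=g_{u,n_u}$, so $w^*=-s$. Now fix $\epsilon>0$ so small that $\|w^*+s\|\le1/4$. This is possible uniformly in $d$, because $h_u$ changes by at most $n_u\epsilon$ and $F$ is strongly convex.

**Indistinguishability.** Consider a modified run in which slot $j$ of user $u$ uses only the linear pieces $0,\dots,j-1$ and the norm piece. By induction, everything computed in that slot depends only on the scheme's randomness and on
$$\{\delta_{u,i}:i<j\}\ \cup\ \{\delta_{v,i}:t_{v,i+1}\le t_{u,j-1}\}.$$
Every $\delta_{u,i}$ with $i\ge j$ is orthogonal to these vectors. Conditionally on them, it is uniform on a sphere in their orthogonal complement.

Let $y$ be the result of a local step in this run, and let $z$ be the minimizer in its envelope. If $\|z\|\ge R/B$, the norm piece dominates at $z$. Otherwise, with probability $1-O(1/d)$, we have $\langle\delta_{u,i},z\rangle\le\epsilon$ for all $i\ge j$. In both cases the omitted pieces do not change the maximum at $z$.

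The true envelope is thus at least the modified one everywhere and equals it at $y$. Their gradients agree at $y$, and $y$ also solves the true problem (2). A union bound shows that the two runs coincide with probability tending to one as $d\to\infty$.

The modified output depends only on the scheme's randomness and on vectors orthogonal to $e$. By symmetry, $\langle\hat w_K,e\rangle\ge0$ with probability at least $1/2$, while $\langle w^*,e\rangle\le-3/4$. For large $d$, some embedding therefore gives $\mathbb E\|\nabla F(\hat w_K)\|^2\ge\mu^2/4$.

These losses satisfy $\|\nabla f_u(0)\|\le2\mu\sqrt{\kappa\omega^*}/p_u$. The rescaling $f\mapsto a^2f(\cdot/a)$ shows that $R_K$ is proportional to $G^2$, which proves the lemma. ∎

**Lemma 2.** Suppose the levels increase strictly, all $\xi_{u,j}\le0$, and $q_t\succ0$ for $t_0<t\le t_1$. From estimates $\hat g_u^0$ held at time $t_0$, a scheme with one local step per slot produces estimates $\hat g_u$ by time $t_1$ such that
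$$q_{t_1}(x)\le q_{t_0+1}(0,\,g^*-\hat g^0)$$
for some $x=(x^-,x^+)$ with $x_u^-+x_u^+=g_u^*-\hat g_u$.

*Proof.* Let $g_u$ be the gradient of $h_u$ being computed in the current slot. The server stores an estimate $\tilde g_u$ of $g_u$ and an estimate $\hat g_u$ of $g_u^*$. Define the errors by
$$x_u^-=g_u-\tilde g_u,\qquad x_u^-+x_u^+=g_u^*-\hat g_u .$$
The model $\hat w=-\sum_u\hat g_u$ satisfies $S(x)=\hat w-w^*$. Slots containing round $t_0+1$ are ignored, by formally setting $g_u=\tilde g_u=\hat g_u^0$.

When a set $I$ of users uploads at time $t$, the server learns $x_u^-$ for $u\in I$. It minimizes $q_t(z)$ subject to $z_u^-=x_u^-$ for $u\in I$, and shifts its estimates so that the error becomes $x-z$. By orthogonality, $q_t(x-z)=q_t(x)-q_t(z)\le q_t(x)$. Now $x_u^-=0$ for $u\in I$.

Each $u\in I$ then starts a new slot. Using that slot's parameters, put $\eta=E_u^+-E_u^-$ and $a=2(E_u^--\xi_u)/(\ell_u\eta)>0$. The user solves
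$$y=\hat w-a\big(\nabla h_u(y)-\hat g_u\big),$$
which is a step of type (2). Set $g_u=\nabla h_u(y)$ and $\tilde g_u=\hat g_u$. This leaves $S$ unchanged. In terms of the new errors, the user's contribution to the form changes by
$$\eta\Big(\frac{\|x_u^+\|^2}{\ell_u}+\langle x_u^+,S-ax_u^-\rangle\Big)=\eta\Big(\frac{\|g_u^*-g_u\|^2}{\ell_u}-\langle g_u^*-g_u,w^*-y\rangle\Big).$$
This is nonpositive by cocoercivity, so the value of the form never increases. ∎

For the next lemma, write
$$\theta_u^\pm=\ln E_u^\pm,\qquad \Delta_u=\theta_u^+-\theta_u^-,\qquad \nu_u=\tfrac12\Big(1-\xi_u\big/\sqrt{E_u^-E_u^+}\Big).$$
Call a slot *regular* if $0<\nu_u<1$, that is, if its block of $D_t$ is positive definite. For a regular slot and real $\phi$, put $e_u=\phi-(\theta_u^-+\theta_u^+)/2$ and
$$\Psi_u(\phi)=\frac{\sinh^2(\Delta_u/4)\cosh^2(e_u/2)}{\nu_u}+\frac{\cosh^2(\Delta_u/4)\sinh^2(e_u/2)}{1-\nu_u}.$$
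By Cauchy–Schwarz,
$$\Psi_u(\phi)\ge\sinh^2\big(\Delta_u/4+|e_u|/2\big). \tag{14}$$

**Lemma 3.**

(a) If all slots containing round $t$ are regular, then $q_t\succeq\big(1-\sum_u\ell_u\Psi_u(\phi)\big)D_t$ for every $\phi$.

(b) If $q_t\succ0$, at most one of these slots is irregular, and some $\phi_t$ satisfies $\sum_{u\text{ regular}}\ell_u\Psi_u(\phi_t)\le1$.

(c) If $q_t\succ0$, every selection $\theta_u\in\{\theta_u^-,\theta_u^+\}$ has $p$-weighted variance at most $\Lambda^2$.

*Proof.* Restrict to regular slots, and let $\|\cdot\|_*$ be the norm dual to $\sqrt{D_t}$. Substituting $y_u^\pm=e^{(\theta_u^\pm-\phi)/2}x_u^\pm$ gives
$$D_t=e^\phi\sum_u\frac{\nu_u(y_u^+-y_u^-)^2+(1-\nu_u)(y_u^++y_u^-)^2}{\ell_u},$$
$$Z_t-e^\phi S=2e^\phi\sum_u\Big[\sinh\tfrac{\Delta_u}4\cosh\tfrac{e_u}2\,(y_u^+-y_u^-)-\cosh\tfrac{\Delta_u}4\sinh\tfrac{e_u}2\,(y_u^++y_u^-)\Big].$$
Hence $\|Z_t-e^\phi S\|_*^2=4e^\phi\sum_u\ell_u\Psi_u(\phi)$. Part (a) follows from $Z_tS\ge-(Z_t-e^\phi S)^2/(4e^\phi)$.

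For (b), two irregular slots would give a plane on which $D_t\le0$. That plane contains a nonzero vector with $S=0$, contradicting $q_t\succ0$. On the regular slots, choose $\phi$ with $\|Z_t\|_*=\|e^\phi S\|_*$. Let $x$ represent $Z_t-e^\phi S$ in the inner product of $D_t$. Then
$$0\le q_t(x)=D_t(x)-e^{-\phi}D_t(x)^2/4,$$
so $\|Z_t-e^\phi S\|_*^2\le4e^\phi$.

For (c), apply the same argument with one variable per user. It gives a $\phi$ with $\sum_up_u\sinh^2((\theta_u-\phi)/2)\le\sinh^2(\Lambda/2)$. Since $v\mapsto\sinh^2\sqrt v$ is convex and increasing, $\sum_up_u(\theta_u-\phi)^2\le\Lambda^2$. ∎

## Appendix B: Proof of Theorem 1

Assume $\varepsilon<1$ and $P_0\le1/2$. Positive constants $C,c,\sigma$ depend only on $\kappa,\beta,\varepsilon$. Terms $O(1)$ may depend on the system but not on $K$. Put
$$\Gamma=P_0\big[1+(1+\ln(1/P_0))^2\big],$$
which tends to zero with $P_0$.

**Lemma 4.** For each occupied tier, let $v_m$ be an $m$-periodic sequence with mean zero and total variation at most one per period. Then the time average of $(\sum_mP_mv_m)^2$ is at most $\Gamma$.

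*Proof.* Let $k=\gcd(m,m')$. Given $t\bmod k$, the residues of $t$ modulo $m$ and $m'$ are independent. Within one period, the sums of $v_m$ over two residue classes modulo $k$ differ by at most one. Each conditional mean of $v_m$ is therefore at most $k/m$ in absolute value.

It follows that the mean of $v_mv_{m'}$ is at most $k^2/(mm')=1/(ij)$, where $m/m'=i/j$ in lowest terms. Pairs with $ij>1/P_0$ contribute at most $P_0$ in total. Since $m,i,j$ determine $m'$, the remaining pairs contribute at most $P_0\sum_{i,j\le1/P_0}1/(ij)$. ∎

By (6), $\Lambda/2\le M\lambda_0\le\Lambda/\beta$. For round $t$ in slot $j$ of tier $m$, let $o_m(t)=t-\frac12-(j-\frac12)m$. Given $\lambda>0$, define $\chi_m\in[0,m\lambda]$ and $\Phi_m$ by
$$\cosh\chi_m=\frac1m\sum_{t=1}^m\cosh(2\lambda o_m(t))=\frac{\sinh m\lambda}{m\sinh\lambda},\qquad \Phi_m=\sinh^2\frac{m\lambda+\chi_m}2 .$$
We have $M\ge1/P_0$. As $P_0\to0$, it follows that $\chi_m-\chi(m\lambda)\to0$ uniformly for $c\le M\lambda\le C$.

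### A. Achievability

Take $\lambda=(1-\varepsilon/2)\lambda_0$. For small $P_0$ and a suitable $\sigma$, we have $\sum_u\ell_u\Phi_{m_u}\le1-3\sigma$. For a user in tier $m$, choose
$$E_{u,j}=e^{2\lambda jm},\qquad \nu_u=\frac{\sinh(m\lambda/2)\cosh(\chi_m/2)}{\sinh((m\lambda+\chi_m)/2)}\in[1/2,\,1-c].$$
In particular, $\xi_{u,j}\le0$. With $\phi_t=2\lambda(t-\frac12)$, we get $e_u=2\lambda o_m(t)$. The sequence $\Psi_u(\phi_t)$ is then $m$-periodic, bounded by $C$ and increasing in $|o_m(t)|$, and its mean is $\Phi_m$.

Let $\bar\Psi_u(t)$ be its maximum over rounds within distance $\gamma M$ of $t$. This sequence has variation at most $C$ per period and mean at most $\Phi_m+C\gamma$. Fix $\gamma\in(0,1)$ so that the mean of $\sum_u\ell_u\bar\Psi_u$ is at most $1-2\sigma$. By Lemma 4 and Chebyshev's inequality, the rounds where this sum exceeds $1-\sigma$ have density at most $C\Gamma$.

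Divide time into windows of $NM$ rounds, with $N\ge2$. Call a window *good* if $\sum_u\ell_u\Psi_u(\phi_t)\le1-\sigma$ throughout it. Every other window contains at least $\gamma M$ rounds with $\sum_u\ell_u\bar\Psi_u>1-\sigma$. Such windows therefore have density at most $CN\Gamma$.

In a good window, Lemma 3(a) and Cauchy–Schwarz give, respectively,
$$q_t(x)\ge ce^{2\lambda t}\sum_u\frac{\|x_u^-+x_u^+\|^2}{\ell_u},\qquad q_t(0,x^+)\le Ce^{2\lambda t}\sum_u\frac{\|x_u^+\|^2}{\ell_u}.$$
Run the scheme of Lemma 2 in every good window, and keep the estimates unchanged elsewhere. Each good window multiplies $\sum_u\|g_u^*-\hat g_u\|^2/\ell_u$ by at most $Ce^{-2\lambda NM}$.

At $\hat g=0$ this quantity is bounded by Assumptions 1 and 2. It also dominates $\|\hat w-w^*\|^2/(\kappa-1)$. Consequently,
$$\lambda^*\ge(1-CN\Gamma)\Big(\lambda-\frac C{NM}\Big)\ge(1-\varepsilon)\lambda_0$$
once $N$ is chosen large and then $P_0$ small.

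### B. Converse

Take any admissible level system. Put $\Theta(t)=\sum_up_u\theta_u^-(t)$ and $\lambda=\Theta(K+1)/(2K)$. By Lemma 1, it suffices to exclude $\lambda\ge(1+\varepsilon)\lambda_0$ for all large $K$. Suppose that this inequality holds.

**Step 1: a priori bounds.** Apply Lemma 3(c) to a selection made by independent fair coins. Taking expectations gives $\sum_up_u(1-p_u)\Delta_u^2/4\le\Lambda^2$. In every round, therefore,
$$\sum_up_u\Delta_u^2\le8\Lambda^2. \tag{15}$$
Let $n=\lceil\beta M\rceil$. Since $\theta_u^-(t+n)\le\theta_u^+(t)$, we have $0\le\Theta(t+n)-\Theta(t)\le C$. Hence $\lambda\le C/M$. For small $P_0$ and a suitable $\sigma$, it follows that
$$\sum_u\ell_u\Phi_{m_u}\ge1+\sigma. \tag{16}$$

Take $\phi_t$ from Lemma 3(b). By (14), $\Psi_u(\phi_t)\ge(\theta_u^--\phi_t)^2/4$ for regular users, who hold at least half of the data. Together with Lemma 3(c), this gives $|\phi_t-\Theta(t)|\le C$.

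Set $\psi_t=\phi_t-2\lambda t$. Interpolating $\Theta$ linearly on a grid of spacing $n$, and extending it constantly after the last grid point, yields a sequence $\bar\psi$ with
$$|\psi_t-\bar\psi_t|\le C,\qquad|\bar\psi_{t+1}-\bar\psi_t|\le C/M. \tag{17}$$
By the choice of $\lambda$, both sequences are bounded by $C$ within $M$ rounds of either end of the horizon.

**Step 2: the cost of one slot.** The function $X(e)=\operatorname{arcosh}(\operatorname{avg}_t\cosh e_t)$ is convex on $\mathbb R^m$. To see this, differentiate in a direction $v$ at $e\ne0$:
$$X'\sinh X=\operatorname{avg}(v\sinh e),\qquad X''\sinh X=\operatorname{avg}(v^2\cosh e)-X'^2\cosh X.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\big(\operatorname{avg}(v\sinh e)\big)^2\le\operatorname{avg}(v^2\cosh e)\,\operatorname{avg}\Big(\cosh e-\frac1{\cosh e}\Big)\le\operatorname{avg}(v^2\cosh e)\,\frac{\sinh^2X}{\cosh X}.$$
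Thus $X''\ge0$, and continuity extends convexity through $e=0$.

Consider a regular slot of tier $m$, with $e_t=\phi_t-(\theta_u^-+\theta_u^+)/2$. Since $\nu_u$ and $\Delta_u$ are constant on the slot, averaging $\Psi_u$ over it replaces $e_u$ by $X(e)$. By (14), the average is at least $\sinh^2(\Delta_u/4+X(e)/2)$.

Let $v_m(t)=\sinh(2\lambda o_m(t))/\sinh\chi_m$, which sums to zero over the slot. The difference $e_t-2\lambda o_m(t)$ equals $\psi_t$ plus a constant. The tangent plane of $X$ at $2\lambda o_m$ therefore gives
$$X(e)\ge\chi_m+\frac1m\sum_tv_m(t)\psi_t .$$
Now use the tangent line of the convex function $z\mapsto\sinh^2(z/2)$ at $m\lambda+\chi_m$. Its slope is $k_m=\frac12\sinh(m\lambda+\chi_m)>0$. We obtain
$$\sum_{t\in\text{slot}}\Psi_u(\phi_t)\ge m\Phi_m+k_m\Big[m\Big(\frac{\Delta_u}2-m\lambda\Big)+\sum_{t\in\text{slot}}v_m(t)\psi_t\Big]. \tag{18}$$
By (17), the right side is at most $Cm(1+\Delta_u)$ in absolute value, whether or not the slot is regular.

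**Step 3: summation.** Multiply (18) by $\ell_u$ and sum over the regular slots completed by time $K$. By Lemma 3(b), the left side is at most $K$.

Each round has at most one irregular slot, and (15) gives $p_u(1+\Delta_u)\le C\sqrt{P_0}$. Including irregular slots on the right therefore changes the sum by at most $CK\sqrt{P_0}$.

For each user, the increments $\Delta_u$ sum to $\theta_u^-(K+1)$. This equals $2\lambda K+O(1)$ by Lemma 3(c), so the terms $\Delta_u/2-m\lambda$ sum to $O(1)$. Hence
$$K\ge K\sum_u\ell_u\Phi_{m_u}+\sum_{t=1}^KW(t)\psi_t-CK\sqrt{P_0}-O(1), \tag{19}$$
where $W=(\kappa-1)\sum_mP_mk_mv_m$.

Write $W(t)=V(t)-V(t-1)$, using the periodic primitive of each $v_m$ that has mean zero. After division by a constant, Lemma 4 applies to both $W$ and $V/M$. Summation by parts and (17) then give
$$\Big|\sum_{t=1}^KW(t)\psi_t\Big|\le C\sum_t|W(t)|+\frac CM\sum_t|V(t)|+O(1)\le CK\sqrt\Gamma+O(1).$$
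Combining this with (16) and (19) yields $\sigma\le C\sqrt\Gamma+O(1/K)$. This is false for small $P_0$ and large $K$. ∎

## Appendix C: Proofs of Theorems 2 and 4

**Comparing two groups.** Suppose the users form two groups with data shares $p$ and $1-p$, and users in a group have the same slots. Define a group's $j$-th *height* as its data-weighted mean of $\ln E_{u,j}$. In an admissible system, Lemma 3(c) shows that heights of different groups that are active in a common round differ by at most
$$\Lambda_p=\Lambda/\sqrt{p(1-p)}. \tag{20}$$

Suppose one group is in tier $M$, with heights $Y_j$. Then $Y_j$ is active in round $(j+1)M$, and $Y_{j+2}$ is active in the next round. Some height of the other group is active in both rounds. Hence
$$Y_{j+2}-Y_j\le2\Lambda_p, \tag{21}$$
and Lemma 1 gives $\lambda^*\le\Lambda_p/(2M)$.

**The synchronous benchmark.** The bound just proved gives $\lambda^*\le\Lambda/M$ for a single tier split into equal halves. For achievability, rescale time so that $M=1$ and take any $\lambda<\Lambda$. Choose $E_{u,j}=e^{2\lambda j}$, $\phi_t=2\lambda(t-\frac12)$ and a common $\nu_u=\nu<1$ close to one. Then
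$$\sum_u\ell_u\Psi_u=(\kappa-1)\sinh^2(\lambda/2)/\nu<1 .$$
Lemmas 2 and 3(a) give exponent $\lambda$, for arbitrary data shares.

**Proof of Theorem 2.** The upper bound in (9) follows from (21).

For the lower bound, consider $3M$ rounds starting at a multiple $s$ of $M$. Let $t$ be the last multiple of $m$ not exceeding $s+2M$. Each of $(s,t]$ and $(t,s+3M]$ contains a full slot of both tiers. We can thus perform two synchronous iterations every $3M$ rounds.

Now let $p=1/2$ and $g=\gcd(m,M)$. Call the slot $(kM,(k+1)M]$ *blocked* if it contains no full slot of tier $m$. Equivalently, its wait $(-kM)\bmod m$ exceeds $M-m$. The waits run periodically through $0,g,\dots,m-g$. If $M\ge2m-g$, no slot is blocked, so the synchronous benchmark is attained.

If the slot starting at $(j+1)M$ is blocked, its closed time interval contains exactly one multiple of $m$. The corresponding height of tier $m$ is active in rounds $(j+1)M$ and $(j+2)M+1$. This strengthens (21) to
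$$Y_{j+3}-Y_j\le4\Lambda. \tag{22}$$

Suppose $M<2m-g$. We claim that blocked slots recur with both parities of $k$.

- If $m/g$ is odd, this holds because the waits have odd period.
- If $m/g$ is even, then $M/g$ is odd, so $M\le2m-3g$. The waits $m-g$ and $m-2g$ are both blocked, and they occur at opposite parities.

Advance $j$ by three whenever (22) applies, and by two otherwise. By the claim, a positive fraction of the advances have length three. Each advance raises the height by at most $4\Lambda$, so Lemma 1 gives $\lambda^*<\Lambda/M$.

Finally, let $M=m+1$ with $3\mid m$. For $k\equiv1\pmod3$, the wait is congruent to $2$ modulo $3$, so it exceeds $M-m=1$. Thus (22) holds for every $j$ divisible by three, and $\lambda^*\le2\Lambda/(3M)$. ∎

**Proof of Theorem 4.** Every window of $2M-1$ rounds contains a full slot of each user. Performing one synchronous iteration per window gives the lower bound.

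For equality, let the first group repeat the slot lengths $M,M,M-1,M-1$. Let the second group begin with $M,M-1$ and then repeat the same pattern.

For every $k\ge0$, the interval $\big(k(2M-1),\,k(2M-1)+2M\big]$ consists of two slots of one group, and the groups alternate with $k$. One height of that group is active throughout the interval. Consecutive intervals share a round, so by (20) their heights differ by at most $2\Lambda$. Lemma 1 gives $\lambda^*\le\Lambda/(2M-1)$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Any time interval of length $2m$ contains a full slot of tier $m$. A scheme for the old timetable can therefore be simulated on the new one after stretching time by $2$. A scheme for the new timetable can be simulated on the old one after stretching time by $2/(1-\rho)$. This proves (10).

For sharpness, use the spread profile of Remark 1. Passing from the single tier $M$ to that profile gives $\lambda'/\lambda^*\le1/Q(\kappa)+o(1)$. Passing from that profile to the single tier $\lceil(1-\rho)M\rceil$ gives $\lambda'/\lambda^*\ge Q(\kappa)/(1-\rho)-o(1)$. Both moves are allowed once $n/M$ is small and $M$ is large. Finally, $Q(\kappa)\to2$ as $\kappa\to1$, because $\chi(y)/y\to1$ as $y\to\infty$. ∎

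**Proof of Corollary 1.** By (6), (7) and the convexity of $v\mapsto\sinh^2\sqrt v$,
$$\sinh^2\frac{(1+1/\sqrt3)\,\lambda_0\,\tau_{\rm rms}}{2\Delta T}\le\sinh^2\frac\Lambda2 .$$
Theorem 1 now gives (11). With $a_u=(1-\rho_u)A_u$, Hölder's inequality and (3) give
$$\sum_up_u^{1/3}a_u^{2/3}\le\Big(\sum_u\frac{p_ua_u^2}{b_u^2}\Big)^{1/3}\Big(\sum_ub_u\Big)^{2/3}\le\tau_{\rm rms}^{2/3},$$
which is (12). ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] Z. Chai et al., "FedAT: A high-performance and communication-efficient federated learning system with asynchronous tiers," arXiv:2010.05958.

[3] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 12, 2022.

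[4] X. Zhang, Y. Deng, and T. Mahmoodi, "TT-Prune: Joint model pruning and resource allocation for communication-efficient time-triggered federated learning," arXiv:2511.04653.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[6] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[7] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[8] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860.

[9] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483.

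[10] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[11] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740.

[12] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[13] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, vol. 17, no. 2, 1969.

[14] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[15] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, no. 1, 2015.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

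[17] A. Defazio, "A simple practical accelerated method for finite sums," in *Proc. NeurIPS*, 2016.

[18] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
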